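\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\begin{document}

\title{Statistics of S-matrix poles for any number of open channels:\\
exact mean density in the unitary random matrix model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We obtain an exact expression for the mean density of resonances of a
chaotic system modelled by an $N\times N$ matrix from the Gaussian Unitary
Ensemble and coupled to $M$ channels of arbitrary strengths, for all $N$
and $M\le N$. In a Gaussian energy window of variance $1/N$, which can be
removed exactly, it is the known many-channel density averaged over
independent exponential weights given to the $N$ states. Three consequences
are proved for such a window. For bounded couplings and bulk energies, away
from the band centre unless all couplings stay below the critical value,
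the Fyodorov--Sommers distribution of widths holds with total variation
error $O(M/N)$. For equivalent channels of fixed strength, at any fixed
bulk energy, the error tends to zero if and only if $M/N\to0$. At perfect
coupling and for $M/N\to0$, the divergent Moldauer--Simonius mean width is
replaced by $\frac{M}{3\pi}[\ln(16N)+4-\psi(M+1)]+o(M)$ level spacings,
where $\psi$ is the digamma function.
\end{abstract}
\maketitle

Waves scattered by a compound nucleus, a quantum dot or an irregular
microwave cavity fluctuate in a way that depends little on the details of
the target. Random matrix theory is the standard description of these
fluctuations, see the reviews \cite{FS97,FSav}. Among its central objects
are the poles of the scattering matrix. Each level of the closed system
turns into a pole $x_k-\frac i2\Gamma_k$ when $M$ decay channels are
opened, and one wants to know how the widths $\Gamma_k$ are distributed.

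For a system of $N\to\infty$ states the answer is classical in two regimes.
When $M$ is proportional to $N$, the poles fill a cloud whose shape and
density were found by Haake et al.\ \cite{Haake}. In free probability this
density is a Brown measure. It was computed for a general distribution of
couplings by Hall and Ho \cite{HH}, and for more general deformations by
Zhong \cite{Zhong}. When $M$ is fixed and time reversal symmetry is broken,
Fyodorov and Sommers \cite{FS95} found by supersymmetry a distribution of
widths which passes from the $\chi^2$ law of isolated resonances to a power
law for overlapping ones.

The few-channel result has since been extended to inequivalent channels
\cite{FS97}, to all correlation functions \cite{FK}, to other symmetry
classes \cite{SFT,FSav} and to disordered samples \cite{KO}. These formulas
describe the limit of infinitely many states at fixed $M$. At finite $N$
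the joint density of the poles has an integral representation \cite{FK}.
For $M=1$, Fyodorov, Khoruzhenko and Poplavskyi \cite{FKP} expressed the
finite-$N$ mean density through orthogonal polynomials. They used it to
describe the broadest resonances near critical coupling, on the scale
identified in \cite{DE}.

Here we derive one formula for the mean density which is exact for every
$N$, every $M$ and all couplings, for broken time reversal symmetry. Both
classical regimes are limits of it. We use it to find how large $M$ may be
before the few-channel distribution fails, and to compute the mean width at
perfect coupling, where that distribution gives infinity.

The poles are the eigenvalues $x_k-iy_k$ of the effective Hamiltonian
\begin{equation}\label{model}
{\cal H}_{ef}=H-iB,\qquad B={\rm diag}(\gamma_1,\dots,\gamma_N),
\end{equation}
so that $\Gamma_k=2y_k$. Here $\gamma_a>0$ for $a\le M$ and $\gamma_j=0$
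for $j>M$. Throughout, $a$ runs over $1,\dots,M$ and $j$ over $1,\dots,N$.
The matrix $H$ belongs to the Gaussian Unitary Ensemble (GUE), with density
proportional to $\exp(-\frac N2{\rm Tr}H^2)$. Its mean level spacing at an
energy $|x|<2$ is asymptotically
\[
\Delta=\frac{\pi}{Nr},\qquad r=\sqrt{1-x^2/4}.
\]
Brackets denote the average over all random variables inside them. We
describe the widths by two measures, written as functionals of a test
function $f$:
\begin{equation}\label{defs}
\rho_x(f)=\Big\langle\sum_k\delta(x-x_k)f(y_k)\Big\rangle,\qquad
\nu_x(f)=\Big\langle\sum_k\sqrt{\tfrac N{2\pi}}\,
e^{-N(x-x_k)^2/2}f(y_k)\Big\rangle .
\end{equation}
The first refers to a sharp energy. The second refers to a narrow window
which, in the bulk, contains of order $\sqrt N$ levels. The distributions
of widths per level of the closed system are $\Delta\rho_x$ and
$\Delta\nu_x$.

Put $\tau_a=(\gamma_a+\gamma_a^{-1})/2r$. For equivalent channels,
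$\tau_a=\tau$, the result of \cite{FS95} is that the scaled width
$Y=\pi\Gamma/\Delta=2Nry$ has the limiting density
\begin{equation}\label{FS}
\frac{1}{2(M-1)!\,Y^2}\int_{Y(\tau-1)}^{Y(\tau+1)}t^Me^{-t}\,dt .
\end{equation}
Let $e_1,e_2,\dots$ be independent exponential variables of mean one, and
let $u$ be independent of them and uniform on $[-1,1]$. The substitution
$t=Y(\tau-u)$ shows that (\ref{FS}) is the density of
\begin{equation}\label{FSgen}
Y=\sum_{a}\frac{e_a}{\tau_a-u}.
\end{equation}
For unequal $\tau_a$, (\ref{FSgen}) is the distribution of \cite{FS97}. We
write $P_x$ for the corresponding law of $y=Y/2Nr$.

It costs nothing to treat $H+A$, where $A$ is any deterministic normal
matrix. By unitary invariance we take $A={\rm diag}(A_1,\dots,A_N)$ with
$A_j\in\mathbb C$. Denote the eigenvalues of $H+A$ by $z_k$. Until
eq.~(\ref{jacobi}) inclusive, and in the change of variables that follows
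it, we rescale all matrices by $\sqrt N$, so that $\av{|H_{ij}|^2}=1$. Let
$v$ be uniform on the unit sphere of $\mathbb C^N$, let a prime denote the
compression of a matrix to $v^\perp$, and put
\[
\alpha=v^\dagger Av,\qquad V=|Av|^2-|\alpha|^2 .
\]
Our starting point is
\begin{equation}\label{schur}
\Big\langle\sum_kf(z_k)\Big\rangle=\frac1{(N-1)!}
\av{e^{-V}f(\alpha+\eta)\,\big|\det(A'-\alpha+H'-\eta)\big|^2},
\end{equation}
where $\eta$ is a real standard Gaussian and $H'$ is an independent GUE
matrix of size $N-1$.

This is the familiar partial Schur, or Kac--Rice, formula, cf.\ \cite{KR}.
We recall its proof. A complex matrix with simple spectrum can be written
in $N$ ways as
\[
U\begin{pmatrix}z&\beta^\dagger\\0&X'\end{pmatrix}U^\dagger,
\]
where $U$ is a chosen unitary matrix with first column $v$, and $v$ is
taken modulo a phase. The space of such $v$ has volume $\pi^{N-1}/(N-1)!$.
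A variation $\delta v\perp v$ changes the lower left block by
$(z-X')\delta v$, so the Jacobian is $|\det(X'-z)|^2$. We apply this to
$H+A+\epsilon G$, which has a density. Here $G$ is a Ginibre matrix, with
independent standard complex Gaussian entries. We integrate out $\beta$ and
let $\epsilon\to0$ for bounded continuous $f$. In the basis $U$, the corner
entry $\eta$ of $H$, the block $H'$ and the lower left column are
independent. That column must cancel the corresponding column of $A$, whose
squared length is $V$. This gives the factor $\pi^{1-N}e^{-V}$ and proves
(\ref{schur}).

Next we replace $H'$ by a Ginibre matrix $G'$. Let $\xi$ be a real and $g$
a complex standard Gaussian, independent of everything else. For every
deterministic matrix $X$ and every bounded $f$ on $\mathbb R$,
\begin{equation}\label{swap}
\av{f(\eta+\xi)\,|\det(X+H'-\eta)|^2}
=\av{f(g+\bar g)\,|\det(X+G'-g)|^2}.
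\end{equation}
(A related identity for second moments of characteristic polynomials is the
heat flow relation of \cite{heat}.) Both sides define positive measures
with all exponential moments, so it suffices to take
$f(t)=e^{\lambda t}$ with real $\lambda$. On either side this produces the
factor $e^{\lambda^2}$ and replaces $X$ by $X-\lambda$. It remains to show
that $\av{|\det(X+Z)|^2}$ is the same for $Z=H'-\eta$ and $Z=G'-g$. By
Wick's theorem, with $\partial_{ij}=\partial/\partial X_{ij}$, it equals
\[
\exp\Big(\sum\av{Z_{ij}\bar Z_{kl}}\partial_{ij}\bar\partial_{kl}\Big)
\big|e^{L/2}\det X\big|^2,\qquad
L=\sum\av{Z_{ij}Z_{kl}}\partial_{ij}\partial_{kl}.
\]
In both cases $\av{Z_{ij}\bar Z_{kl}}=\delta_{ik}\delta_{jl}
+\delta_{ij}\delta_{kl}$. In the second case $L=0$. In the first case
$L=\sum_{ij}(\partial_{ij}\partial_{ji}+\partial_{ii}\partial_{jj})$, and
$L\det X=0$ because the determinant is alternating. This proves
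(\ref{swap}).

Distinct minors of $G'$ are orthogonal random variables, and a minor of
order $k$ has mean square $k!=\int_0^\infty w^ke^{-w}dw$. Expansion in
minors and the Cauchy--Binet formula therefore give the standard identity
\[
\av{|\det(G'-X)|^2}=\int_0^\infty e^{-w}\det(w+XX^\dagger)\,dw .
\]
Set $\zeta=\alpha+g$ and $D=\zeta-A$, so that $g=v^\dagger Dv$ and
$V+|g|^2=|Dv|^2$. Then (\ref{schur}) and (\ref{swap}) yield
\begin{equation}\label{sphere}
\Big\langle\sum_kf(z_k+\xi)\Big\rangle=
\int\frac{d^2\zeta}{\pi(N-1)!}\int_0^\infty dw
\av{f\big(\zeta+\overline{v^\dagger Dv}\big)\,e^{-w-|Dv|^2}
\det(w+D'D'^\dagger)} .
\end{equation}

Introduce
\[
p_j=|v_j|^2,\quad q_j=|\zeta-A_j|^2+w,\quad
S_0=\sum_j\frac{p_j}{q_j},\quad S_1=\sum_j\frac{p_j(\zeta-A_j)}{q_j}.
\]
With $Q={\rm diag}(q_j)$ we have
\[
\begin{pmatrix}\sqrt w&D\\-D^\dagger&\sqrt w\end{pmatrix}^{-1}
=\begin{pmatrix}\sqrt w\,Q^{-1}&-DQ^{-1}\\
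D^\dagger Q^{-1}&\sqrt w\,Q^{-1}\end{pmatrix}.
\]
Jacobi's identity for complementary minors, applied to the subspace
$v^\perp\oplus v^\perp$, gives
\begin{equation}\label{jacobi}
\det(w+D'D'^\dagger)=\big(wS_0^2+|S_1|^2\big)\prod_jq_j .
\end{equation}

Now comes the decisive change of variables. The vector $p$ has the constant
density $(N-1)!$ on the unit simplex. At fixed $\zeta\notin\{A_j\}$, pass
from $(p_1,\dots,p_{N-1},w)$ to
\[
e_j=p_jq_j,\qquad j=1,\dots,N.
\]
This is a bijection onto the set of positive vectors with
$\sum_je_j/|\zeta-A_j|^2>1$, since $w$ is recovered as the unique positive
root of $\sum_je_j/q_j=1$. From $de_j=q_j(dp_j+p_j\,dw/q_j)$ and
$\sum_jdp_j=0$, the Jacobian is $S_0\prod_jq_j$. Moreover
$w+|Dv|^2=\sum_je_j$. The product in (\ref{jacobi}) thus cancels, and the
$e_j$ appear as independent exponential variables. Undoing the rescaling,
we have proved the following.

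\medskip
{\it Let $N\ge1$ and let $A$ be normal, with eigenvalues $A_j$. Give the
$N$ states the independent random weights $m_j=e_j/N$. On the set
$\Omega=\{\zeta:\sum_jm_j/|\zeta-A_j|^2>1\}$ define $w>0$ by
$\sum_jm_j/q_j=1$, where $q_j=|\zeta-A_j|^2+w$, and put
$S_0=\sum_jm_j/q_j^2$, $S_1=\sum_jm_j(\zeta-A_j)/q_j^2$. Then the
eigenvalues of $H+A$ satisfy, for every bounded measurable $f$,}
\begin{equation}\label{main}
\Big\langle\sum_kf\Big(z_k+\frac{\xi}{\sqrt N}\Big)\Big\rangle
=\frac N\pi\av{\int_\Omega
f\Big(\zeta+\sum_j\frac{m_j(\bar\zeta-\bar A_j)}{q_j}\Big)
\Big(wS_0+\frac{|S_1|^2}{S_0}\Big)d^2\zeta}.
\end{equation}
\medskip

For resonances we take $A=iB$, so that $H+A={\cal H}_{ef}^\dagger$ and
$z_k=x_k+iy_k$. For real $t$ define $h(t)>0$ and $y(t)$ by
\begin{equation}\label{hy}
\sum_j\frac{m_j}{(t-\gamma_j)^2+h(t)^2}=1,\qquad
y(t)=\sum_j\frac{m_j\gamma_j}{(t-\gamma_j)^2+h(t)^2},
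\end{equation}
and set $h(t)=0$ if the first equation has no positive root. Write
$\zeta=x/2+it$. Then $\Omega=\{|x|<2h(t)\}$ and $w=h^2-x^2/4$, and the
argument of $f$ on the right of (\ref{main}) is $x+iy(t)$. Since
${\rm Re}\,S_1=xS_0/2$, the last factor in (\ref{main}) equals
\[
\kappa(t)=h^2S_0+({\rm Im}\,S_1)^2/S_0 .
\]
The Cauchy--Schwarz inequality gives $({\rm Im}\,S_1)^2/S_0\le
\sum_jm_j(t-\gamma_j)^2/q_j^2=1-h^2S_0$, so $0<\kappa\le1$. Differentiating
the first equation in (\ref{hy}) gives $(h^2)'=-2\,{\rm Im}\,S_1/S_0$.
Differentiating $y=t-\sum_jm_j(t-\gamma_j)/q_j$ then gives $y'=2-2\kappa$.
We arrive at the formula for the widths.

\medskip
{\it For all $N$, all $M\le N$, all couplings $\gamma_a>0$ and every real
$x$,}
\begin{equation}\label{res}
\nu_x=N\av{R_x},\qquad
R_x(f)=\frac1{2\pi}\int_{h(t)>|x|/2}f(y(t))
\Big(1-\frac{y'(t)}2\Big)dt .
\end{equation}
{\it For bounded $f$ the function $x\mapsto\nu_x(f)$ extends to an entire
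function, and}
\begin{equation}\label{deconv}
\rho_x(f)=\av{\nu_{x+i\xi/\sqrt N}(f)} .
\end{equation}
\medskip

Indeed, (\ref{main}) gives (\ref{res}) for almost every $x$. For $f\ge0$
the left side is continuous and the right side is right-continuous in
$|x|$, so equality holds everywhere. By (\ref{schur}), $\rho_x(f)$ is a
polynomial in $x$ times $e^{-Nx^2/2}$. Its Fourier transform is multiplied
by $e^{-k^2/2N}$ in passing to $\nu_x$, and by
$\langle e^{-k\xi/\sqrt N}\rangle=e^{k^2/2N}$ in (\ref{deconv}). All the
integrals converge absolutely, which proves (\ref{deconv}).

Eqs.~(\ref{main}), (\ref{res}) and (\ref{deconv}) are our main result. If
the weights are frozen at $m_j=1/N$, the right sides of (\ref{res}) and
(\ref{main}) reduce to $N$ times the Brown measures of \cite{HH} and
\cite{Zhong}. What is new is that randomizing the weights makes these
limiting expressions exact at finite $N$.

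Put
\[
\mu=\sum_am_a,\qquad m_0=\sum_{j>M}m_j,\qquad s=\mu+m_0 .
\]
Thus $N\mu$ and $Nm_0$ are independent Gamma variables of shapes $M$ and
$N-M$. Since $\kappa\le1$ and $h$ vanishes outside
$[-\sqrt s,\max\gamma_a+\sqrt s\,]$, we always have
\begin{equation}\label{mass}
\|R_x\|\le(\max\gamma_a+2\sqrt s)/2\pi ,
\end{equation}
where $\|\cdot\|$ is the total variation norm.

For equivalent channels, $\gamma_a=\gamma$ and $1\le M<N$, everything is
elementary. The denominators in (\ref{hy}) take only two values,
\begin{equation}\label{two}
t^2+h^2=\frac{\gamma m_0}{\gamma-y},\qquad
(t-\gamma)^2+h^2=\frac{\gamma\mu}{y}.
\end{equation}
Subtraction gives $2t=\gamma+m_0/(\gamma-y)-\mu/y$. Conversely, every
$y\in(0,\gamma)$ for which these equations give $h^2>0$ solves (\ref{hy}).
Taking $y$ as the variable in (\ref{res}), we find that {\it $\nu_x$ is
carried by $0<y<\gamma$ and has the density}
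\begin{equation}\label{equiv}
\nu_x(y)=\frac N{4\pi}\av{\Big[\frac{\mu}{y^2}+\frac{m_0}{(\gamma-y)^2}-1
\Big]\,\theta\Big(\frac{4\gamma\mu}{y}
-\Big[\gamma+\frac\mu y-\frac{m_0}{\gamma-y}\Big]^2-x^2\Big)},
\end{equation}
where $\theta$ is the step function. With $\mu=M/N$ and $m_0=1-M/N$ this is
the cloud of \cite{Haake}. For fixed $M$ the variable $N\mu$ keeps
fluctuating as $N\to\infty$, and these fluctuations produce (\ref{FS}).

We now determine the range of validity of the few-channel distribution.

\medskip
{\it Fix $0<\delta<1$ and assume $0<\gamma_a\le1/\delta$ for all $a$. The
constants $c,C>0$ in (i) depend only on $\delta$.

(i) Let $|x|\le2-\delta$, and suppose that $|x|\ge\delta$ or
$\max\gamma_a\le1-\delta$. Then}
\begin{equation}\label{rate}
\|\Delta\nu_x-P_x\|\le C\,\frac MN ,
\end{equation}
{\it and, if $M\le cN$,}
\begin{equation}\label{rate2}
\|\Delta\rho_x-P_x\|\le C\Big(\frac MN+\frac{\ln N}{\sqrt N}\Big).
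\end{equation}

{\it (ii) Let $x=0$, and let the $\gamma_a$ take $K$ distinct values, which
may equal or exceed the critical value $1$. Both distances tend to zero if
$KM/N\to0$.

(iii) For $1\le M<N$ equivalent channels, with $\gamma$ and $x\in(-2,2)$
fixed, $\|\Delta\nu_x-P_x\|\to0$ as $N\to\infty$ if and only if $M/N\to0$.
If $\gamma\ne1$ and $M/N\to m$ with $m>0$ small enough, the lower limit of
this distance is at least $c(\gamma,x)\,m$, where $c(\gamma,x)>0$. Thus the
linear dependence on $M/N$ in (\ref{rate}) is optimal.}
\medskip

We begin with (\ref{rate}). In terms of $b=t^2+h^2$, the channel
denominators in (\ref{hy}) are $q_a(t,b)=b-2t\gamma_a+\gamma_a^2$. For
$|t|\le r$ we have
$q_a(t,1)\ge\max\{x^2/4,(1-\gamma_a)^2\}\ge\delta^2/4$. Hence, for a small
$\epsilon_0=\epsilon_0(\delta)$,
\[
c\le q_a\le C\quad\mbox{in the box}\quad
|t|\le r+\epsilon_0,\quad|b-1|\le\epsilon_0 .
\]
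Take $\epsilon=\epsilon(\delta)$ much smaller than $\epsilon_0$, and call
the weights regular if $|s-1|\le\epsilon$ and $\mu\le\epsilon$. If
$M>\epsilon N/2$, then (\ref{rate}) follows from (\ref{mass}). Otherwise
irregular weights have probability at most $Ce^{-cN}$. By (\ref{mass}) they
contribute at most $Ce^{-cN}$ to $\av{R_x}$.

Let the weights be regular and put $\Lambda_k=\sum_am_a\gamma_a^k$. The
first equation in (\ref{hy}) reads
\begin{equation}\label{fix}
b=s+\sum_a\frac{m_a\gamma_a(2t-\gamma_a)}{q_a(t,b)} .
\end{equation}
In the box, the sum and its first derivatives are $O(\Lambda_1)$, and
$\Lambda_1\le\mu/\delta$. By contraction there is a solution $b(t)$ in the
box, with $|b-s|+|b'|\le C\Lambda_1$. It is the only solution with positive
denominators, because $m_0/b+\sum_am_a/q_a$ decreases in $b$.

For $|t|>r+\epsilon_0$ we have $t^2+x^2/4\ge1+\epsilon_0^2$, and the
hypothesis of (i) gives $(t-\gamma_a)^2+x^2/4\ge\delta^2/4$. The first sum
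in (\ref{hy}), evaluated at $h=|x|/2$, is then at most
$(1+\epsilon)/(1+\epsilon_0^2)+4\epsilon/\delta^2<1$. Such $t$ do not
contribute to (\ref{res}). The domain of integration is therefore the set
where $b(t)-t^2>x^2/4$. It is an interval with endpoints $\pm r_s+O(\mu)$,
where $r_s=\sqrt{s-x^2/4}$.

Let $F(t,b)=\sum_am_a\gamma_a/q_a(t,b)$. We compare $y(t)=F(t,b(t))$ with
$y_0(t)=F(t,s)$. In the box,
\[
c\Lambda_2\le\partial_tF\le C\Lambda_2,\qquad
|\partial_t^2F|\le C\Lambda_2,\qquad
|\partial_bF|+|\partial_t\partial_bF|\le C\Lambda_1 .
\]
Together with the Cauchy--Schwarz inequality this gives
\[
|y-y_0|+|y'-y_0'|\le C\Lambda_1^2\le C\mu\Lambda_2,\qquad
|\kappa-1|\le C\mu .
\]
So $y/\Lambda_2$ and $y_0/\Lambda_2$ have slopes between two positive
constants and are $O(\mu)$-close in $C^1$, and the latter has a bounded
second derivative. The derivatives of their inverse functions differ by
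$O(\mu)$ on the common part of their ranges, which has bounded length. The
remaining parts of the ranges have length $O(\mu)$. Consequently
\begin{equation}\label{R0}
\|R_x-\widetilde R_x\|\le C\mu,\qquad
\widetilde R_x(f)=\frac1{2\pi}\int_{|t|<r_s}f(F(t,s))\,dt .
\end{equation}
Since $\av\mu=M/N$, it remains to average $\widetilde R_x$. Up to an
exponentially small error we may do this on the event $|s-1|\le\epsilon$.

The vector $(m_j/s)$ is uniform on the unit simplex and independent of $s$.
By a theorem of Diaconis and Freedman \cite{DF}, for $M\le N-2$ the joint
law of the $M$ variables $Nm_a/s$ is within $2(M+1)/(N-M-1)$, in variation
norm, of the law of $M$ independent exponentials of mean one. Up to
$O(M/N)$, the average of $\widetilde R_x$ at given $s$ is therefore
\[
\Pi_s=\frac{r_s}\pi\,{\rm Law}\Big(\sum_ak_ae_a\Big),\qquad
k_a=\frac{s\gamma_a}{Nq_a(ur_s,s)},
\]
with fresh variables $e_a$ and $u$ as in (\ref{FSgen}). In particular
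$\Pi_1=(r/\pi)P_x$.

The first two $s$-derivatives of $r_s$ and of $l_a=\ln k_a$ are bounded. At
fixed $u$, the first two $s$-derivatives of the logarithm of the joint
density of the variables $k_ae_a$ are
\[
\sum_al_a'(e_a-1),\qquad\sum_a\big[l_a''(e_a-1)-l_a'^2e_a\big].
\]
The first has mean square $O(M)$ and the second has mean modulus $O(M)$.
Hence $\|\partial_s\Pi_s\|+\|\partial_s^2\Pi_s\|\le CM$. Now $s$ has mean
$1$ and variance $1/N$, so the mean of $s-1$ over the event
$|s-1|\le\epsilon$ is $O(1/N)$. Taylor's formula shows that the mean of
$\Pi_s-\Pi_1$ over this event has norm $O(M/N)$. As
$\Delta\nu_x=(\pi/r)\av{R_x}$, this proves (\ref{rate}).

At the band centre fix a small $d>0$ and split the integral in (\ref{res})
at $|t|=1-d$. In the box $|t|\le1-d$, $|b-1|\le d/2$ we have
$q_a\ge b-t^2\ge d/2$ for all couplings. The preceding argument applies,
with $1-d$ in place of $r_s$ and constants depending also on $d$. It shows
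that the average of the inner part is within $C_dM/N+d/\pi$ of $P_0/\pi$.

Since $\kappa\le1$, the mass of the outer part is at most the length of the
set $\{|t|>1-d,\ h(t)>0\}$. On this set
\[
\frac{m_0}{t^2}>1-d\qquad\mbox{or}\qquad
\sum_a\frac{m_a}{(t-\gamma_a)^2}>d .
\]
The first possibility accounts for a length at most $C(d+|s-1|)$. For the
second, remove intervals of radius $l$ about the $K$ values of the
couplings and use Markov's inequality on the rest. This bounds the length
by $2Kl+2\mu/ld$, whose minimum over $l$ is $4\sqrt{K\mu/d}$. If
$KM/N\to0$, we conclude that $\limsup\|\Delta\nu_0-P_0\|\le Cd$. As $d$ is
arbitrary, (ii) holds for $\nu_0$.

To pass to a sharp energy, return to (\ref{sphere}) and put $W=w+x^2/4$. In
the original normalization this gives
$\nu_x=\int_{x^2/4}^\infty\Psi_W\,dW$, where, with a constant $C_N>0$,
\[
\Psi_W(f)=C_N\,e^{-NW}\int dt\,
\av{f(v^\dagger Bv)\,e^{-N|(t-B)v|^2}\det\big(W+(t-B')^2\big)} .
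\]
This expression is entire in $W$. For $W\ge0$ let $n(W)=\|\Psi_W\|$. For
$\omega=x/2+i\sigma$, the triangle inequality in each factor of the
determinant gives $\|\Psi_{\omega^2}\|\le e^{2N\sigma^2}n(|\omega|^2)$. We
insert $\partial_\sigma\nu_{x+2i\sigma}=-2i\omega\Psi_{\omega^2}$ in
(\ref{deconv}) and use ${\rm Prob}(\xi>t)\le e^{-t^2/2}/(1+t)$ for $t\ge0$.
The result is
\begin{equation}\label{unsmooth}
\|\rho_x-\nu_x\|\le4\int_0^\infty
\frac{|\omega|\,n(|\omega|^2)}{1+2\sqrt N\sigma}\,d\sigma .
\end{equation}

Assume the hypothesis of (i), with $M\le\epsilon N/2$, and let
$x^2/4\le W\le x^2/4+r^2/4$. For regular weights, the inequalities
$W<h^2\le W+1/N$ force $t^2\ge r^2/2$, and there
$|(h^2)'|=|b'-2t|\ge c$. They therefore hold on a set of length $O(1/N)$.
By (\ref{res}), and the bound on irregular weights,
$\int_W^{W+1/N}n\le C$. The function $e^{NW}n(W)$ is nondecreasing, so
$n(W)\le CN$. The range $\sigma\le r/2$ thus contributes at most
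$C\sqrt N\ln N$ to (\ref{unsmooth}). The range $\sigma>r/2$ contributes at
most $C\|\nu_x\|/\sqrt N\le C\sqrt N$. This proves (\ref{rate2}).

At $x=0$ the right side of (\ref{unsmooth}) is
\[
2\int_0^\infty\frac{n(W)\,dW}{1+2\sqrt{NW}}
\le2\big(\|\nu_0\|-\|\nu_{2d}\|\big)+\frac{\|\nu_0\|}{d\sqrt N}.
\]
If $KM/N\to0$, the results already proved show that this bound, divided by
$N$, tends to $2(1-\sqrt{1-d^2})/\pi$. Letting $d\to0$ completes the proof
of (ii).

In (iii), sufficiency follows from (i) for $x\ne0$ and from (ii) for $x=0$.
Suppose that $M/N\to m\in(0,1]$ along a subsequence. By (\ref{FSgen}), the
density of $P_x$ is
\[
\frac1{4ry^2}\av{\mu\,\theta\big(2r-|\gamma+\gamma^{-1}-\mu/y|\big)} .
\]
It tends to $m/4ry^2$ on the interval
$I=\{y>0:|\gamma+\gamma^{-1}-m/y|<2r\}$. By (\ref{equiv}), for all but
finitely many $y$ the density $\Delta\nu_x(y)$ tends either to zero or to
$[m/y^2+(1-m)/(\gamma-y)^2-1]/4r$. Fatou's lemma gives
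\[
\liminf\|\Delta\nu_x-P_x\|\ge\frac1{4r}\int_I
\min\Big\{\frac m{y^2},\Big|\frac{1-m}{(\gamma-y)^2}-1\Big|\Big\}dy>0 .
\]
If $\gamma\ne1$, then $I$ is $m$ times a fixed bounded interval, and for
small $m$ the integrand is bounded below by a positive constant. This
proves (iii).

We turn to the mean width. The first moment of (\ref{FS}) gives the
Moldauer--Simonius relation
$\av\Gamma/\Delta=-\frac M{2\pi}\ln(1-T)$, with the transmission
coefficient $T=2/(1+\tau)$ \cite{FS95}. At perfect coupling, $\gamma=1$ and
$x=0$, it diverges because of the tail $M/2Y^2$. Eq.~(\ref{equiv}) supplies
the finite answer.

\medskip
{\it Let all $\gamma_a=1$ and $x=0$, and let
$\av\Gamma=\Delta\int2y\,\nu_0(dy)$ be the mean width per level in the
window. If $M/N\to0$, with $M\ge1$ fixed or growing, then}
\begin{equation}\label{MS}
\frac{\av\Gamma}\Delta=\frac M{3\pi}\big[\ln(16N)+4-\psi(M+1)\big]+o(M).
\end{equation}
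\medskip

By (\ref{equiv}), the left side equals $N\av J/2\pi$, where
\[
J=\int_{\cal I}\Big[\frac\mu y+y\Big(\frac{m_0}{(1-y)^2}-1\Big)\Big]dy
\]
and ${\cal I}\subset(0,1)$ is the set where $h>0$. Put $b=m_0/(1-y)$. By
(\ref{two}), $h$ is the height of a triangle with base $1$ and sides
$\sqrt b$ and $\sqrt{\mu/y}$. So ${\cal I}$ is given by the triangle
inequalities
\begin{equation}\label{tri}
y(\sqrt b-1)^2<\mu<y(\sqrt b+1)^2 .
\end{equation}

Let $\ell=\mu^{1/3}+|m_0-1|$, and suppose first that $\ell$ is below a
small constant. For $y\ge C\ell$, with $C$ large, we have
$\sqrt b-1\ge y/4$, which violates (\ref{tri}). For $y\le C\ell$ we have
$\sqrt b-1=O(\ell)$. Hence
\[
[\mu,\,c\mu/\ell^2]\subset{\cal I}\subset[\mu/9,\,C\ell].
\]
The first term of $J$ is then $\frac23\mu\ln(1/\mu)+O(\ell^3)$, because
$0\le\mu\ln(\ell^3/\mu)\le\ell^3$. The second term is $O(\ell^3)$. If
$\ell$ is not small, we use $0\le J\le4\pi\|R_0\|$ and (\ref{mass}). In all
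cases
\begin{equation}\label{Jbound}
\big|J-\tfrac23\mu\ln(1/\mu)\big|\le C\big(\mu+\mu^2+|m_0-1|^3\big).
\end{equation}

Now let $\mu\to0$ and $|m_0-1|^3/\mu\to0$. Uniformly for $y\le C\ell$ we
have $\sqrt b-1=y/2+o(\mu^{1/3})$. By (\ref{tri}), ${\cal I}$ lies between
two intervals with endpoints $(1+o(1))\mu/4$ and $(1+o(1))(4\mu)^{1/3}$.
The second term of the integrand is $2y^2+o(\mu^{2/3})$. Thus
$J=\frac23\mu[\ln(16/\mu)+4]+o(\mu)$. Combined with (\ref{Jbound}), this
shows that for every $\epsilon>0$ and all weights
\[
\big|J-\tfrac23\mu[\ln(16/\mu)+4]\big|
\le\epsilon\mu+C_\epsilon\big(\mu^2+|m_0-1|^3\big).
\]
Both $\av{\mu^2}=M(M+1)/N^2$ and
$\av{|m_0-1|^3}\le C(N^{-3/2}+M^3/N^3)$ are $o(M/N)$. Finally
$\av{N\mu\ln(N\mu)}=M\psi(M+1)$, and (\ref{MS}) follows.

To leading order, (\ref{MS}) is the Moldauer--Simonius relation with $1-T$
replaced by $(M/N)^{2/3}$. The shape of the cutoff can be read off in the
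same way. Keep $M$ and $\lambda=Ny^3>0$ fixed, still at $\gamma=1$, $x=0$.
Then $Ny(\sqrt b-1)^2\to\lambda/4$ in probability, and
$Ny^2[m_0/(1-y)^2-1]\to2\lambda$ in mean square. By (\ref{equiv}) and
(\ref{tri}), the ratio of $\nu_0(y)$ to the power law $M/4\pi y^2$ tends to
\begin{equation}\label{cut}
\frac1{M!}\int_{\lambda/4}^\infty(t+2\lambda)\,t^{M-1}e^{-t}\,dt .
\end{equation}
For every fixed $M$ the tail therefore ends at $Y\sim N^{2/3}$. For $M=1$,
(\ref{cut}) equals $(1+9\lambda/4)e^{-\lambda/4}$, in agreement with the
critical density obtained by a different method in \cite{FKP}.

Eq.~(\ref{main}) allows complex $A_j$, so it also covers real level shifts
and any deterministic addition to $H$ that commutes with $B$. It concerns
only the mean density, and its proof uses the GUE covariance in
(\ref{swap}) and the complex Jacobian in (\ref{schur}). We do not know
whether a similar representation exists for correlation functions, or for
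systems with time reversal symmetry.

\end{document}
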